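# Scaling Multi-Armed Bandits under Arbitrary Changes: The Optimal Competitive Ratio Is 4/3

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Scaling Multi-Armed Bandit (S-MAB) of Fouché, Komiyama and Böhm, a player draws any number of $K$ arms in each of $T$ rounds. She seeks a large total reward while keeping the reward per play above a target. The model was designed for changing environments, but its analysis covers static ones. We study it with adversarial rewards. Our benchmark is the best *solvent* set of arms, i.e., one that may save in good times and spend in bad times, but never runs a deficit. We give an algorithm that meets the target at all times and collects $3/4$ of the benchmark's reward, both up to an additive term $\tilde O(K\sqrt T)$. It needs no gap, no change detector and no Slater condition. No fraction above $3/4$ is attainable for all $K$, and the additive term is optimal up to logarithms. If the horizon is known only within a factor $R$, the optimal competitive ratio tends to $\frac43+\frac14\ln R$ as $K\to\infty$. For fixed $K$, it tends to the harmonic number $H_K$ as $R\to\infty$.

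**KEYWORDS:** Bandit Algorithms; Efficiency Constraints; Adversarial Rewards; Competitive Analysis

## 1 INTRODUCTION

### 1.1 Motivation

A multiple-play bandit is told how many arms to draw per round. The S-MAB [8] leaves this number to the player. Each play costs one unit, and the reward per play must reach a target $\eta$. Arms above the target thus pay for further plays of arms below it. In a static environment, the ideal choice is the top-$L^*$ set, where $L^*$ is the largest number of arms that meets the target.

Consider the "blind roulette" of [8], and let the casino change the odds whenever it likes. After a good hour, the player has money in hand. She can spend it on more bets now, or keep it for a time when every number loses. If she spends it, a more modest gambler may still be playing long after she has had to stop. If she keeps it, the bad time may never come.

**Example 1 (Monitoring through a quiet period).** *A system that monitors correlations in a plant must justify its computations by the share that reveal something. During production, this share is high. During a shutdown, no pair of sensors reaches the target, although events still occur. The system can look for them only if it has saved during production.*

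A solution must address three challenges:

**C1: Learning.** The player must find good arms without any statistical model of the rewards.

**C2: Saving.** She must decide how fast to spend her surplus, although no arm is guaranteed to replenish it.

**C3: Uncertain Horizon.** She may not know how long the surplus has to last.

### 1.2 Contributions

**We give an algorithm for the S-MAB under arbitrary changes.** Our algorithm, S-SAVE, takes $O(K)$ time per round. Against an adaptive adversary, its competitive ratio is at most
$$\min\{c_R,\,H_K\},\qquad c_R=\tfrac43+\tfrac14\ln R,\qquad H_K=1+\tfrac12+\dots+\tfrac1K$$
(Theorem 4.3). The benchmark may also exchange its arms over time.

**We show that both constants are exact.** The optimal ratio tends to $c_R$ as $K\to\infty$ and to $H_K$ as $R\to\infty$ (Theorem 5.2). The lower bounds already hold for piecewise static Bernoulli arms whose current means are shown to the player.

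**We show that tracking $L^*$ conflicts with robustness.** An algorithm that converges to $L^*$ in static environments has ratio $\Omega(K)$ after a single change (Proposition 6.1).

**Our upper bound extends beyond the S-MAB.** It gives the ratio $4/3$, without a Slater condition, for bandits with a fixed objective and one adversarial long-term constraint (Remark 2).

## 2 RELATED WORK

Fouché, Komiyama and Böhm [8] introduced the S-MAB and left its non-static analysis open. Komiyama, Fouché and Honda [10] later analysed adaptive windowing when all arms change together, without an efficiency constraint.

The efficiency constraint is a long-term constraint of return-on-investment type. Against an adversary, one cannot have sublinear regret with respect to the best action that satisfies such a constraint on average [13]. Two lines of work respond to this.

The first assumes a strategy that is strictly feasible, by a margin $\gamma$, in every round or sufficiently often. It obtains a fraction such as $\gamma/(1+\gamma)$ of the optimum [5, 6]. A linear initial budget or guaranteed replenishment plays the same role in [3]. These results allow more general objectives and less restricted benchmarks than ours. However, their guarantee vanishes with the margin, as in Example 1. For adversarial bandits with knapsacks and general budgets, the optimal ratio is of order $\log T$ [9].

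The second line obtains sublinear regret by restricting the benchmark. It must be feasible in every round [15], be feasible in every short window [11], or be close to a paced spending pattern [4]. Such a benchmark cannot carry a large surplus over a long time. A solvent benchmark can. Solvency at all times appears in [1] for i.i.d. inputs. To our knowledge, no constant ratio was known against a solvent benchmark with adversarial inputs and no margin.

We build on several known ideas. The primal–dual template with regret bounds on all intervals is from [5, 9], and our price update is online gradient descent [16]. Our base bandit is a variant of the high-probability and switching versions of Exp3 [2, 14]. Acting just enough to secure a target ratio is the threat-based principle of one-way trading [7, 12]. Harmonic sums also appear in the lower bounds of [9]. What is new is the reduction of solvency to a single nonincreasing level, the schedule $t^{4/3}$, and the adversary that matches it.

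## 3 ADVERSARIAL SCALING BANDITS

### 3.1 Problem Definition

Fix $K$ arms, a target $\eta\in(0,1)$ and $T$ rounds. In round $t$, the environment fixes $X(t)\in[0,1]^K$, possibly as a function of the earlier rounds. The player draws a set $I(t)\subseteq[K]$ of size $L_t$ and observes $X_i(t)$ for $i\in I(t)$. Her *reward* and *surplus* are
$$\mathrm{Rew}(t)=\sum_{s\le t}\sum_{i\in I(s)}X_i(s),\qquad W(t)=\mathrm{Rew}(t)-\eta\sum_{s\le t}L_s .$$
The efficiency constraint is $W(t)\ge0$. Unlike [8], we impose it cumulatively and allow $I(t)=\emptyset$, since all rewards may drop to zero in any round.

A *strategy* $J$ is a sequence of sets $J(t)\subseteq[K]$. Its number of *changes* is $\sum_t|J(t)\,\triangle\,J(t+1)|$. We define $\mathrm{Rew}_J$ and $W_J$ as above. The strategy is *$b$-solvent up to $\tau$* if $W_J(t)\ge-b$ for all $t\le\tau$. For $M,b\ge0$, our benchmark is
$$\mathrm{OPT}_{M,b}(\tau)=\max_J \mathrm{Rew}_J(\tau),\tag{1}$$
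where $J$ has constant size, has at most $M$ changes, and is $b$-solvent up to $\tau$. Both the arms and their number are chosen in hindsight. The slack $b$ absorbs noise: with $b=\tilde O(\sqrt{KT})$, the top-$L^*$ set of a static environment qualifies with high probability.

To model **C3**, we fix $R\ge1$ and require a reward guarantee at every $\tau\in[T/R,T]$. The case $R=1$ is that of a known horizon.

### 3.2 Scaling by Saving (S-SAVE)

S-SAVE has three components:

1. A *base bandit* maximizes the subsidized payoffs $y_i(t)=X_i(t)-\eta+p_t$ (**C1**). The price $p_t\in[0,\eta]$ is the loss that we currently accept for one more play.
2. A *scaling policy* sets a desired number of plays $d_t$ (**C2**, **C3**).
3. A *price update* makes the actual number of plays follow the desired one.

**Algorithm 1** S-SAVE

**Require:** $K,\eta,T,R,M,b$, confidence level $\delta\in(0,1)$

1. $\lambda=2+\ln(KT^3/\delta)$, $\ \varepsilon=\sqrt{(K+M)\lambda/(8KT)}$, $\ \rho=6\sqrt{K(K+M)T\lambda}$
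2. $v_i(1)=0$ for all $i$, $\ p_1=G_0=z_0=0$, $\ \Lambda_0=K$
3. **for** $t=1,\dots,T$ **do**
4. &emsp; Put each arm $i$ in $I(t)$ with probability $\max\{v_i(t),0\}$ &emsp; ▷ Base bandit
5. &emsp; $v_i(t+1)=\min\{1,\ v_i(t)+\varepsilon y_i(t)\mathbf 1[i\in I(t)]+8\varepsilon^2\}$ for all $i$
6. &emsp; $G_t=G_{t-1}+\sum_{i\in I(t)}y_i(t)$, $\ z_t=z_{t-1}+p_t$
7. &emsp; $F_t=\rho+b+\max\{G_0,\dots,G_t\}$ &emsp; ▷ Funds
8. &emsp; $\Lambda_t=\min\{\Lambda_{t-1},F_t/z_t\}$, with $F_t/0=\infty$ &emsp; ▷ Level
9. &emsp; Compute $d_t$ by Eq. (2) or Eq. (3) &emsp; ▷ Scaling policy
10. &emsp; $p_{t+1}=$ projection of $p_t+(d_t-L_t)/(K\sqrt T)$ onto $[0,\eta]$

The level $\Lambda_t$ is the largest constant number of plays that the funds could have paid for at all times so far. Define
$$h(x)=\begin{cases}x^{4/3}&0\le x\le1,\\ x&x\ge1,\end{cases}\qquad a_t=\frac{T}{Rc_R}\,h\Big(\frac{tR}{T}\Big).$$
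Writing $x_+=\max\{x,0\}$, our two policies are
$$\text{Power Scaling (P-S):}\qquad d_t=(a_t\Lambda_t-a_{t-1}\Lambda_{t-1})_+ ,\tag{2}$$
$$\text{Harmonic Scaling (H-S):}\qquad d_t=\lfloor\Lambda_t\rfloor/H_K .\tag{3}$$

The exponent in $h$ balances two risks. While the level is constant, P-S commits a share of the funds proportional to $h'$. While the level falls, it loses funds at a rate proportional to at most $h'^2/(4h)$. The function $x^{4/3}$ solves $h''=h'^2/(4h)$.

**Computational complexity of Algorithm 1:** It uses $O(K)$ time per round and stores $O(K)$ numbers.

## 4 THEORETICAL ANALYSIS

### 4.1 Preliminaries

Our analysis uses only one property of Lines 4–5, so other base bandits may replace them.

**Definition 4.1.** (Interval regret) A base bandit has *interval regret $\rho$* if, with probability at least $1-\delta$, every interval $E\subseteq[T]$ and every strategy $J$ with at most $M$ changes satisfy
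$$\sum_{t\in E}\sum_{i\in J(t)}y_i(t)\le\sum_{t\in E}\sum_{i\in I(t)}y_i(t)+\rho .\tag{4}$$

We assume that $T$ is large enough that $\varepsilon\le1/128$. Otherwise $\rho$ is at least of order $KT$. The next lemma is proved in Section 8.1.

**Lemma 4.2.** (Base bandit) *Lines 4–5 have interval regret $\rho$, with $\rho$ as in Line 1.*

We also need the concave function $u=\sqrt h$ and
$$\sigma(x)=\int_0^xu'(s)^2\,ds=\begin{cases}\frac43x^{1/3}&x\le1,\\ \frac43+\frac14\ln x&x\ge1.\end{cases}\tag{5}$$
The function $\sigma$ is increasing and concave, and $\sigma(R)=c_R$. Moreover, $h'=\sigma$ on $[0,1)$ and $h'\le\sigma$ on $(1,\infty)$.

### 4.2 Reward Bound

**Theorem 4.3.** (Constant competitive ratio) *Run Algorithm 1 with a base bandit of interval regret $\rho$. Let $c=c_R$ for P-S and $c=H_K$ for H-S, and let $B=2\rho+b+K\sqrt T$. With probability at least $1-\delta$,*
$$W(t)\ge-B\qquad\text{for all }t\le T,\tag{6}$$
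$$\mathrm{Rew}(\tau)\ge\frac1c\,\mathrm{OPT}_{M,b}(\tau)-B\qquad\text{for all }\tau\in[T/R,T].\tag{7}$$
*With Lines 4–5 as the base bandit, $B\le b+13\sqrt{K(K+M)T\lambda}$.*

The proof rests on three deterministic lemmas. The first two use only that $p_t\in[0,\eta]$ and that $F_t$ is positive and nondecreasing.

**Lemma 4.4.** (The desired plays are affordable) *For both policies and all $t\le T$, we have $d_t\in[0,K]$ and*
$$\sum_{s\le t}p_sd_s\le F_t .$$
*For P-S, the sum is at most $z_t\Lambda_t$.*

*Proof of Lemma 4.4.* Consider P-S, and let $\sigma_t=\sigma(tR/T)/c_R\le1$. From $h'\le\sigma$, and from the Cauchy–Schwarz inequality applied to $\int u'$, we get
$$a_t-a_{t-1}\le\sigma_t,\qquad\big(\sqrt{a_t}-\sqrt{a_{t-1}}\big)^2\le\sigma_t-\sigma_{t-1}.\tag{8}$$
In particular, $d_t\le(a_t-a_{t-1})\Lambda_t\le K$.

Let $V_t=z_t\Lambda_t\le F_t$. This sequence is nondecreasing: either $\Lambda_t=\Lambda_{t-1}$, or $V_t=F_t\ge V_{t-1}$. With $r=\Lambda_t/\Lambda_{t-1}\in(0,1]$, we have
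$$p_t\Lambda_t=(V_t-V_{t-1})+(1-r)V_{t-1},\qquad d_t/\Lambda_t=(a_t-a_{t-1}/r)_+\le\sigma_t .$$
By the inequality of arithmetic and geometric means and Eq. (8),
$$(1-r)\Big(a_t-\frac{a_{t-1}}r\Big)=a_t+a_{t-1}-ra_t-\frac{a_{t-1}}r\le\big(\sqrt{a_t}-\sqrt{a_{t-1}}\big)^2\le\sigma_t-\sigma_{t-1}.$$
Multiplying the expressions for $p_t\Lambda_t$ and $d_t/\Lambda_t$ therefore gives
$$p_td_t\le\sigma_t(V_t-V_{t-1})+(\sigma_t-\sigma_{t-1})V_{t-1}=\sigma_tV_t-\sigma_{t-1}V_{t-1}.$$
The right side telescopes to $\sigma_tV_t\le V_t$.

For H-S, $d_t\in[0,K]$ is clear. For $\ell\in[K]$, let $t_\ell$ be the last $s\in\{0,\dots,t\}$ with $\Lambda_s\ge\ell$. Then $\ell z_{t_\ell}\le F_t$, so
$$\sum_{s\le t}p_s\lfloor\Lambda_s\rfloor=\sum_{\ell=1}^Kz_{t_\ell}\le H_KF_t .\qquad\square$$

**Lemma 4.5.** (The desired plays suffice) *For $\tau\in[T/R,T]$ and every integer $0\le L\le\Lambda_\tau$,*
$$F_\tau+\sum_{t\le\tau}(\eta-p_t)d_t\ \ge\ \frac1c\big(F_\tau+L(\eta\tau-z_\tau)\big).$$
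*For P-S, $L$ need not be an integer.*

*Proof of Lemma 4.5.* For P-S, $\sum_{t\le\tau}d_t\ge a_\tau\Lambda_\tau=\tau\Lambda_\tau/c$. By Lemma 4.4, the left side is at least
$$(F_\tau-z_\tau\Lambda_\tau)+\frac{\eta\tau\Lambda_\tau}c\ \ge\ \frac1c\big(F_\tau+\Lambda_\tau(\eta\tau-z_\tau)\big),$$
where we used $F_\tau\ge z_\tau\Lambda_\tau$ and $c\ge1$. The claim follows from $z_\tau\le\eta\tau$. For H-S, it follows from $d_t\ge L/c$ and $\eta-p_t\ge0$ for all $t\le\tau$. $\square$

**Lemma 4.6.** (Price update) *For all $t\le T$,*
$$\sum_{s\le t}p_s(L_s-d_s)\le K\sqrt T,\qquad\sum_{s\le t}(\eta-p_s)(d_s-L_s)\le K\sqrt T .$$

*Proof of Lemma 4.6.* This is the standard argument of [16]. Let $\kappa=1/(K\sqrt T)$ and $p\in[0,\eta]$. Since $|d_s-L_s|\le K$,
$$(p_{s+1}-p)^2\le(p_s-p)^2-2\kappa(p-p_s)(d_s-L_s)+\kappa^2K^2 .$$
Summing gives $\sum_{s\le t}(p-p_s)(d_s-L_s)\le\frac1{2\kappa}+\frac{\kappa K^2T}2=K\sqrt T$. Take $p=0$ and $p=\eta$. $\square$

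*Proof of Theorem 4.3.* Assume that Eq. (4) holds for all $E$ and $J$. For the empty strategy, it gives $G_t\ge G_s-\rho$ whenever $s\le t$. Hence
$$G_t\ge F_t-2\rho-b .\tag{9}$$
By Lemmas 4.6 and 4.4,
$$W(t)=G_t-\sum_{s\le t}p_sL_s\ge G_t-F_t-K\sqrt T\ge-B ,$$
which is Eq. (6).

Let $J$ attain $\mathrm{OPT}_{M,b}(\tau)$, and let $L$ be its size. Eq. (4) on the interval $[1,t]$ gives
$$W_J(t)+Lz_t\le G_t+\rho\le F_t-b .\tag{10}$$
Since $J$ is $b$-solvent, $Lz_t\le F_t$ for all $t\le\tau$. Thus $L\le\Lambda_\tau$. Eq. (10) at $t=\tau$ also gives
$$\mathrm{Rew}_J(\tau)=W_J(\tau)+\eta L\tau\le F_\tau+L(\eta\tau-z_\tau).$$
Finally, by Eq. (9) and Lemma 4.6, and then by Lemma 4.5,
$$\mathrm{Rew}(\tau)=G_\tau+\sum_{t\le\tau}(\eta-p_t)L_t\ \ge\ F_\tau+\sum_{t\le\tau}(\eta-p_t)d_t-B\ \ge\ \frac{\mathrm{Rew}_J(\tau)}c-B .\qquad\square$$

**Remark 1.** (Benchmarks that scale) Suppose that the size of $J$ varies between $L$ and $\beta L$. Then Eq. (10) holds with $\sum_{s\le t}p_s|J(s)|$ in place of $Lz_t$. This gives $L\le\Lambda_\tau$ and $\mathrm{Rew}_J(\tau)\le\beta\big(F_\tau+L(\eta\tau-z_\tau)\big)$. So the ratio against such strategies is at most $\beta c$.

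**Remark 2.** (General actions) For P-S, the proof does not use that actions are sets. It needs only a null action, a fixed cost in $[0,K]$ for each action, and Eq. (4). For finitely many actions with bounded rewards, Exp3-SIX [14] has interval regret $\tilde O(\sqrt T)$ against fixed mixtures [5].

In particular, let each action $a$ have a fixed objective value $f(a)\in[0,1]$ and adversarial constraint values $g_t(a)\in[-1,1]$, both zero for the null action. Apply the theorem with $R=1$, $b=0$, $\eta=\frac12$, cost $f(a)$ and reward $\frac12f(a)+T^{-1/4}g_t(a)$. All partial sums of the player's constraint values then stay above $-\tilde O(T^{3/4})$. Up to $\tilde O(T^{3/4})$, she obtains $3/4$ of the objective of every fixed mixture whose partial sums are nonnegative.

## 5 OPTIMALITY

We prove the lower bounds in a much more benign model. A *Bernoulli environment* is a fixed sequence of mean vectors $\mu(t)\in[0,1]^K$, with independent Bernoulli rewards. Let $\mathrm{OPT}(\tau)$ be Eq. (1) with $M=b=0$, evaluated on the means. In the static setting of [8], this is the expected reward of the top-$L^*$ set.

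**Definition 5.1.** (Competitive ratio) Fix $K$, $\eta$ and $R$. A family of randomized algorithms, one for each $T$, is *$c$-competitive* if there is $e_T=o(T)$ such that, in every Bernoulli environment,
$$\mathbb E[W(T)]\ge-e_T,\qquad\mathbb E[\mathrm{Rew}(\tau)]\ge\mathrm{OPT}(\tau)/c-e_T\quad\text{for all }\tau\in[T/R,T].$$
Let $c^*(K,R)$ be the infimum of such $c$.

**Theorem 5.2.** (Optimal ratio) *For every $\eta\in(0,1)$:*

1. *$c^*(K,R)\le\min\{c_R,H_K\}$, and this ratio is attained with $e_T=\tilde O(K\sqrt T)$.*
2. *For fixed $R$, $\ c^*(K,R)\ge\frac43+\frac14\ln R-O(K^{-1/3})$.*
3. *For fixed $K$, $\ c^*(K,R)\to H_K$ as $R\to\infty$.*

*The lower bounds hold even if the player sees $\mu(t)$ before choosing $I(t)$.*

**Lemma 5.3.** (No borrowing) *A $c$-competitive family has $\mathbb E[W(t)]\ge-e_T$ for all $t\le T$.*

*Proof of Lemma 5.3.* Replace all means after round $t$ by $\eta$. This does not affect the first $t$ rounds, and it makes $\mathbb E[W(T)]=\mathbb E[W(t)]$. $\square$

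*Proof of Theorem 5.2, part 1.* Take $M=0$, $\delta=1/T$ and $b=\sqrt{KT\ln T}$. Fix $\tau$ and a set that attains $\mathrm{OPT}(\tau)$. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ its cumulative reward is never more than $b$ below its mean. In that case $\mathrm{OPT}_{0,b}(\tau)\ge\mathrm{OPT}(\tau)-b$. Now apply Theorem 4.3. The two failure events change the expectations by $O(K)$. $\square$

*Proof of Theorem 5.2, part 2.* Let a $c$-competitive family be given, with $K\ge2$. Let $m=\lfloor KR\rfloor$, and let $T=\lfloor KRD\rfloor$ for an integer $D$. Below, $o(1)$ refers to $D\to\infty$. Write
$$h_j=h(j/K),\qquad u_j=\sqrt{h_j},\qquad\ell_{\min}=(K-1)\frac{u_1}{u_m},\qquad\alpha=\frac1c-\frac2{\eta\,\ell_{\min}} .$$
Since $u_1=K^{-2/3}$ and $u_m\le\sqrt R$, we have $\ell_{\min}=\Omega(K^{1/3})$. So it suffices to show $\alpha\le1/c_R+O(K^{-1/3})$, and we may assume $\alpha>0$.

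**The environment.** There are $m$ phases of $D$ rounds, after which all means equal $\eta$. In phase $j$, arm 1 has mean $\eta+\theta g_j$ and every other arm has mean $\eta-\theta p_j$. Let $z_j=p_1+\dots+p_j$. Let $DP_j$ be the expected number of plays of the arms $2,\dots,K$ in the first $j$ phases.

We maintain a level $\ell_j$, starting from $\ell_0=K-1$. The player is *ahead* after phase $j$ if
$$P_j>Q_j:=\alpha Kh_j\ell_j .$$
Phase $j$ is of one of two kinds:

- *Refill*, if she is not ahead after phase $j-1$. Set $\ell_j=\ell_{j-1}$, $\ p_j=1+Kz_{j-1}$ and $g_j=\ell_jp_j$.
- *Drain*, otherwise. Set $\ell_j=\ell_{j-1}u_{j-1}/u_j$, $\ z_j=z_{j-1}u_j/u_{j-1}$ and $g_j=0$.

Phase 1 is a refill, since $P_0=Q_0=0$. Each $P_j$ is a number determined by the means of the first $j$ phases, so these rules define a fixed sequence of means. The possible values of $p_j$ and $g_j$ form a finite set that does not depend on $D$. Hence one constant $\theta>0$ keeps all means in $[0,1]$.

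The levels are nonincreasing and at least $\ell_{\min}$. Both kinds of phase preserve
$$g_1+\dots+g_j=\ell_jz_j .\tag{11}$$

**The player is ahead after phases $K,\dots,m$.** Let $K\le j\le m$, so that $jD\in[T/R,T]$. Consider arm 1 together with $\lfloor\ell_j\rfloor$ other arms. By Eq. (11), the surplus of this set after a phase $i\le j$ is $\theta D(\ell_i-\lfloor\ell_j\rfloor)z_i\ge0$, and it is linear within phases. The set is therefore solvent, and $\mathrm{OPT}(jD)\ge\eta\ell_jjD$. The player's expected reward is at most $D(\eta P_j+j)$. Since $Kh_j=j$,
$$P_j\ge j\Big(\frac{\ell_j}c-\frac1\eta\Big)-o(1)\ge Q_j+\frac j\eta-o(1),$$
which exceeds $Q_j$ for large $D$.

**The cost of staying ahead.** Let $k$ be the last refill. By the previous step, $k\le K$. Moreover, $P_{k-1}\le Q_{k-1}$, and $P_j>Q_j$ for $k\le j\le m$. Define
$$\bar p_k=z_k,\qquad\bar p_j=p_j=z_k\frac{u_j-u_{j-1}}{u_k}\quad(k<j\le m),\qquad\bar p_{m+1}=0 .$$
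This sequence is nonincreasing, because $u$ is concave and $u_0=0$. The refill rule gives $\bar p_k\le(1+1/K)p_k$. Arm 1 contributes at most $\theta D\ell_kz_k$ to the expected surplus. Hence $\mathbb E[W(T)]\ge-e_T$ implies
$$\sum_{j=k}^m\bar p_j(P_j-P_{j-1})\le(1+1/K)\,\ell_kz_k+o(1).\tag{12}$$
Summation by parts gives
$$\sum_{j=k}^m\bar p_j\big[(P_j-P_{j-1})-(Q_j-Q_{j-1})\big]=\bar p_k(Q_{k-1}-P_{k-1})+\sum_{j=k}^m(\bar p_j-\bar p_{j+1})(P_j-Q_j)\ge0 .$$
So Eq. (12) also holds with $Q$ in place of $P$. We have $\ell_{k-1}=\ell_k$, and $Q_j=\alpha K\ell_ku_ku_j$ for $j\ge k$. Dividing by $\ell_kz_k\ge g_1\ge1$ yields
$$\alpha\Big[K(h_k-h_{k-1})+\sum_{j=k+1}^mK(u_j-u_{j-1})^2\Big]\le1+\frac1K+o(1).\tag{13}$$

Since $k\le K$ and $h'=\sigma$ on $[0,1)$, the first term in the bracket is at least $\sigma(\frac{k-1}K)$. By concavity, $u'\le K(u_j-u_{j-1})$ to the right of $j/K$. Thus Eq. (5) gives
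$$K(u_j-u_{j-1})^2\ge\sigma\big(\tfrac{j+1}K\big)-\sigma\big(\tfrac jK\big).$$
The bracket is therefore at least
$$\sigma\big(\tfrac{m+1}K\big)-\Big[\sigma\big(\tfrac{k+1}K\big)-\sigma\big(\tfrac{k-1}K\big)\Big]\ \ge\ \sigma(R)-\sigma\big(\tfrac2K\big)=c_R-O(K^{-1/3}),$$
by concavity of $\sigma$. Letting $D\to\infty$ in Eq. (13) completes the proof. $\square$

*Proof of Theorem 5.2, part 3.* Fix an integer $n\ge2$, and let $R\ge n^K$ and $\theta=\min\{\eta,1-\eta\}$. Define $\pi_K=1/K$ and $\pi_\ell=\frac1\ell-\frac1{\ell+1}$ for $\ell<K$. Then
$$\sum_{j\ge\ell}\pi_j=\frac1\ell,\qquad\sum_\ell\ell\pi_\ell=H_K .$$

In the first $D$ rounds, arm 1 has mean $\eta+\theta$ and the others have mean $\eta$. Phases $\ell=K,K-1,\dots,1$ follow. Phase $\ell$ has $D_\ell=Dn^{K-\ell+1}$ rounds, in which all arms have mean $\eta-\theta D\pi_\ell/D_\ell$. Let $T$ be the total length. Every phase ends in $[T/R,T]$, and at most $D_\ell/(n-1)$ rounds precede phase $\ell$.

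The set $[\ell]$ is solvent until the end of phase $\ell$, and by then it has earned at least $\eta\ell D_\ell$. Let $x_\ell D_\ell$ be the expected number of plays of a $c$-competitive player in phase $\ell$. Her expected reward at the end of this phase is at most $\eta x_\ell D_\ell+KD_\ell/(n-1)$. As $D\to\infty$,
$$x_\ell\ge\frac\ell c-\frac K{\eta(n-1)}-o(1).$$
The surplus constraint gives $\sum_\ell\pi_\ell x_\ell\le1+o(1)$. Hence
$$\frac{H_K}c\le1+\frac K{\eta(n-1)} .$$
Let $n\to\infty$ and combine this with part 1. $\square$

## 6 LIMITS OF THE GUARANTEE

One may wish to drop solvency, reduce the additive term, or keep the static behaviour sought in [8]. That behaviour is measured by the *pull regret* $\sum_t|L_t-L^*|$. The following proposition, proved in Section 8.2, rules out each of these improvements.

**Proposition 6.1.** *Let $R=1$.*

1. *If the benchmark set only needs a nonnegative surplus at time $T$, no finite ratio is attainable, even for $K=1$.*
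2. *Every $c$-competitive family has $e_T=\Omega(K\sqrt T)$, with a constant that depends only on $c$ and $\eta$.*
3. *Let $K\ge2$. If a $c$-competitive family has expected pull regret $o(T)$ in every static environment with a positive gap, then $c\ge\eta K/2$.*

## 7 CONCLUSION

We have determined the cost of arbitrary change for a scaling bandit with many arms. With a known horizon, it is one quarter of the reward of the best solvent set. Uncertainty about the horizon adds $\frac14\ln R$ to the competitive ratio, which never exceeds $H_K$. One price and one explicit schedule attain these bounds.

The exact value of $c^*(K,R)$ for finite $K$ and $R$ remains open. So does the best trade-off between the competitive ratio and the reward in static environments, which Proposition 6.1 shows to be unavoidable. We have not evaluated S-SAVE empirically.

## 8 PROOFS

### 8.1 Proof of Lemma 4.2

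Fix an arm and omit its index. Let $A_t$ indicate that it is played in round $t$. The payoff $y_t\in[-1,1]$ is determined before $A_t$ is drawn. Write the update as
$$v_{t+1}=v_t+\varepsilon A_ty_t+8\varepsilon^2-o_t,$$
where $o_t\ge0$, and $o_t>0$ only if $v_{t+1}=1$. The arm is not played when $v_t\le0$, so $v_t\in[-\varepsilon,1]$ always. Summing over an interval $E$ gives
$$\varepsilon\sum_{t\in E}A_ty_t\ge\sum_{t\in E}o_t-2-8\varepsilon^2|E| .\tag{14}$$

Next, we bound the payoff of playing throughout $E$. Let
$$w_t=v_t+3\varepsilon\ge2\varepsilon,\qquad\xi_t=\frac{\varepsilon A_ty_t+8\varepsilon^2}{w_t}\ge-\frac12 .$$
The play probability $q_t=\max\{v_t,0\}$ lies in $[w_t-3\varepsilon,w_t]$. Let $\mathbb E_t$ denote the expectation given the past and $y_t$. Using $\varepsilon\le1/128$,
$$\mathbb E_t[\xi_t]\ge\varepsilon y_t+\frac{5\varepsilon^2}{w_t},\qquad\mathbb E_t[\xi_t^2]\le\frac{2\varepsilon^2q_t+128\varepsilon^4}{w_t^2}\le\frac{(2+64\varepsilon)\varepsilon^2}{w_t}\le\frac{5\varepsilon^2}{2w_t}.$$
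Since $1/(1+\xi)\le1-\xi+2\xi^2$ for $\xi\ge-\frac12$,
$$\mathbb E_t\Big[\frac1{1+\xi_t}\Big]\le1-\varepsilon y_t\le e^{-\varepsilon y_t}.$$
Thus $\prod_{t\in E}e^{\varepsilon y_t}/(1+\xi_t)$ has expectation at most 1. By Markov's inequality and a union bound, with probability at least $1-\delta$, all arms and all intervals satisfy
$$\varepsilon\sum_{t\in E}y_t\le\sum_{t\in E}\ln(1+\xi_t)+\ln\frac{KT^2}\delta .\tag{15}$$

We have $1+\xi_t=(w_{t+1}+o_t)/w_t$, and $w_{t+1}\ge1$ whenever $o_t>0$. Hence $\ln(1+\xi_t)\le\ln(w_{t+1}/w_t)+o_t$. The logarithms telescope to at most $\ln\frac{1+3\varepsilon}{2\varepsilon}$. This is at most $\ln T$, because $\frac1{2\sqrt T}\le\varepsilon\le\frac1{128}$. Combining Eqs. (14) and (15),
$$\max\Big\{0,\sum_{t\in E}y_t\Big\}-\sum_{t\in E}A_ty_t\le\frac\lambda\varepsilon+8\varepsilon|E| .\tag{16}$$

Finally, take any interval and any strategy with at most $M$ changes. For each arm, cut the interval wherever the strategy adds or removes that arm. This yields at most $K+M$ pieces, of total length at most $KT$. Summing Eq. (16) over the pieces bounds the regret by
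$$\frac{(K+M)\lambda}\varepsilon+8\varepsilon KT=2\sqrt{8K(K+M)T\lambda}\le\rho .\qquad\square$$

### 8.2 Proof of Proposition 6.1

Let $\theta=\min\{\eta,1-\eta\}$.

**Part 1.** Fix a small rational $\beta>0$, and let $\beta T$ be an integer. The single arm has mean $\eta-\beta\theta$ in the first $(1-\beta)T$ rounds and mean $\eta+\theta$ afterwards. Its final surplus is nonnegative, so the benchmark earns at least $\eta T$. The proof of Lemma 5.3 does not involve the benchmark. It shows that the player makes $o(T)$ plays in the first part, in expectation. Her expected reward is thus at most $\beta T+o(T)$, and $\beta$ is arbitrary.

**Part 2.** Give each arm the static mean $\eta$ or $\eta-\Delta$, independently with probability $\frac12$. The arms of mean $\eta$ form a solvent set, so $\mathrm{OPT}(T)$ is at least $\eta KT/2$ on average. Each play earns at most $\eta$ in expectation. Hence the expected number of plays is at least $KT/(2c)-e_T/\eta$.

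The Kullback–Leibler divergence of $\mathrm{Ber}(\eta-\Delta)$ from $\mathrm{Ber}(\eta)$ is at most $\Delta^2/(\eta(1-\eta))$. Take $\Delta=\sqrt{\eta(1-\eta)/T}/(4c)$, which is at most $\eta$ for large $T$. By Pinsker's inequality, switching the mean of one arm changes the law of the game by at most $1/(4c)$ in total variation. So it changes the expected number of plays of that arm by at most $T/(4c)$. Each play of an arm with the lower mean loses $\Delta$ of surplus, and thus
$$e_T\ge\frac\Delta2\Big(\frac{KT}{4c}-\frac{e_T}\eta\Big).$$
This gives $e_T\ge\Delta KT/(12c)=\Omega(K\sqrt T)$.

**Part 3.** Let $\mu_1=\eta+\theta$, and choose distinct $\mu_2,\dots,\mu_K<\eta$ with $\sum_{i=1}^K(\mu_i-\eta)=\theta/K$. In this static environment $L^*=K$, and the gap is positive. Let $K^2$ divide $T$, and use these means for the first $t_0=T/K^2$ rounds. Since the pull regret is $o(T)$,
$$\mathbb E[W(t_0)]\le\theta T/K^3+o(T).$$
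After round $t_0$, give every arm the mean $\eta-\theta/K^2$. The set $\{1\}$ remains solvent, so $\mathrm{OPT}(T)\ge\eta T$. The player makes at most $T/K$ plays up to $t_0$, and her surplus pays for at most $T/K+o(T)$ further plays in expectation. Hence $\eta/c\le2/K$. $\square$
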